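# Bounding the Congestion of Kantorovich-Wasserstein Flows on $(d+1)$-partite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the cost is separable, optimal transport between two $d$-dimensional histograms can be carried out one axis at a time, as a flow on a $(d+1)$-partite graph. We ask how much mass must pile up in the intermediate layers, and we give sharp answers that hold for every separable cost. If the order of the axes is fixed, some optimal flow satisfies a Young-type inequality with constant one in all layers at once. In particular, bounded densities produce intermediate densities bounded in $L^2$, and the exponent 2 cannot be raised, even for the squared Euclidean cost. If each particle may choose its own order of the axes, congestion disappears at no extra cost: along some optimal flow, all Rényi entropies of order $p\in[1,\infty]$ are concave. This yields an exact discrete maximum principle and a disjoint paths theorem for minimum cost matchings.

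## 1 Introduction

Kantorovich-Wasserstein distances are a standard tool for comparing images and histograms in Computer Vision, Statistics, and Machine Learning [1, 2]. Besides a number, an optimal transport plan provides a way of deforming one distribution into the other, and it is natural to look at the distributions met along the way. For the quadratic cost in $\mathbb R^d$, with particles moving on straight lines, these are well understood. By McCann's displacement convexity [3], their entropy is concave in time, and their densities obey any upper bound shared by the two endpoints.

On a regular grid there is another natural deformation. Auricchio, Bassetti, Gualandi and Veneroni [4] showed that, for a separable cost, the mass can be moved along one axis at a time. This turns the transport problem into a flow problem on a $(d+1)$-partite graph, a reduction recently used for the fast estimation of $W_2$ from samples [5]. Each of the $d-1$ auxiliary grids of this graph carries an intermediate histogram. Its continuous analogue is the *pivot measure* of Auricchio [6], who used it to split the transport into lower dimensional problems. To our knowledge, the concentration of these objects has not been studied. It determines, for instance, whether the optimal cost can still be attained when the auxiliary nodes have limited capacity.

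In this paper, we ask: **if the two given histograms are spread out, can the intermediate ones be kept spread out, without giving up optimality?** Feasibility alone gives little. The plan that transposes a uniform $N\times N$ image sends all the mass through the diagonal of the auxiliary grid. We prove that optimality does give strong bounds, and that they do not depend on the cost. With a fixed order of the axes there is a loss of integrability, which we determine exactly. With a free order there is no loss.

Our results belong to the study of displacement convexity on discrete spaces. Ollivier and Villani [7] bounded the entropy of midpoints in the hypercube by exchanging coordinates between two points. Gozlan, Roberto, Samson and Tetali obtained convexity inequalities on product graphs through Knothe couplings [8], and a discrete Jacobian inequality for the monotone coupling on $\mathbb Z$ [9]. Samson [10] used zero temperature limits of entropic plans for graph distances. We borrow from these works the ideas of pairing complementary intermediate points and of selecting a plan by its entropy. They treat the Shannon entropy along couplings adapted to the space, and several of them obtain curvature terms, which we do not. Here the plan must be optimal for an arbitrary prescribed separable cost, and we control all $L^p$ norms. Our local argument on three consecutive layers is related to the proof of the Lehman–Ron theorem on disjoint chains of subsets [11].

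Section 2 introduces the intermediate histograms and our measure of congestion. Sections 3 and 4 contain the main results, Theorems 1 and 2, on the fixed and the free order respectively. Section 5 shows that they are sharp, and Section 6 concludes. Continuous measures are treated in the Additional Material.

## 2 Intermediate Histograms: an Overview

Let $d\ge2$, $[d]=\{1,\dots,d\}$, $G=\{1,\dots,N\}^d$, and $n=N^d$. A *histogram* is a probability vector on $G$. Throughout, the cost is **separable**:
$$c(x,y)=\sum_{i=1}^d c_i(x_i,y_i),$$
where the $c_i$ are arbitrary real functions. A *plan* between histograms $\mu$ and $\nu$ is the law $\pi$ of a pair $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$. It is *optimal* if $\mathbb E\,c(X,Y)$ attains the least possible value, denoted by $\mathcal W_c(\mu,\nu)$.

For $I\subseteq[d]$, let $Z_I\in G$ be the point with coordinates $Y_i$ for $i\in I$ and $X_i$ for $i\notin I$. We call its law $\zeta_I$ an **intermediate histogram** of $\pi$.

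The graph of [4] consists of $d+1$ copies of $G$, numbered from $0$ to $d$. An arc from copy $k-1$ to copy $k$ updates coordinate $k$ and pays $c_k$. There is exactly one path from $x$ in the first copy to $y$ in the last, and it costs $c(x,y)$. Hence the optimal flows are exactly the flows induced by optimal plans, and the mass crossing node $z$ of copy $k$ is $\zeta_{[k]}(z)$.

Let $\rho$ be a probability vector on a finite set $V$. We write $H(\rho)$ for its Shannon entropy, $\|\rho\|_\infty$ for its largest entry, and $\bar\rho=|V|\rho$ for its density with respect to the uniform distribution. We measure its **congestion** by the Rényi divergence from the uniform distribution:
$$D_p(\rho)=\frac1{p-1}\log\sum_v\rho(v)\bar\rho(v)^{p-1},\qquad D_1(\rho)=\log|V|-H(\rho),\qquad D_\infty(\rho)=\log\max_v\bar\rho(v).$$
This quantity is continuous and nondecreasing in $p\in[1,\infty]$, and $\log|V|-D_p(\rho)$ is the Rényi entropy of order $p$. We write $p'=p/(p-1)$, with $1'=\infty$ and $\infty'=1$. For $p>1$, $D_p(\rho)$ is $p'$ times the logarithm of the $L^p$ norm of $\bar\rho$.

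We will use a standard variational formula [12]. For $1<p<\infty$,
$$D_p(\rho)=\max_{\eta}\ \big\{D_1(\eta)-p'\,\mathrm{KL}(\eta\,\|\,\rho)\big\},\tag{1}$$
where KL is the Kullback-Leibler divergence. The maximum is attained at $\eta_p=\rho^p/\sum_v\rho(v)^p$, because the expression in braces equals $D_p(\rho)-\mathrm{KL}(\eta\|\eta_p)/(p-1)$.

Finally, given a plan $\pi$ and a set $I$ with complement $J$, the **glued plan** $\pi^I$ is obtained by drawing $Z_I$ and then drawing $X_I$ and $Y_J$ independently from their conditional laws given $Z_I$. Gluing preserves the laws of $(X,Y_I)$ and of $(X_J,Y)$. It therefore preserves $\mu$, $\nu$, $\zeta_I$ and, by separability, the cost. By subadditivity of conditional entropy, $H(\pi^I)\ge H(\pi)$.

Let $\pi^*$ be the optimal plan of largest entropy, which is unique by strict concavity. The previous remarks give
$$(\pi^*)^I=\pi^*\qquad\text{for every }I\subseteq[d].\tag{2}$$

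## 3 Congestion with a Fixed Order of the Axes

Consider first 2-dimensional histograms. A particle going from $x$ to $y$ in the tripartite graph stops at the corner $z=(y_1,x_2)$. The opposite corner $z'=(x_1,y_2)$ plays no role in that graph, but it is the key to our estimate. We show that the two corners cannot both be crowded, on average. Since little mass can pass through nearly empty corners $z'$, little mass can pass through very crowded corners $z$.

**Theorem 1.** *Let $c$ be any separable cost and let $\mu,\nu$ be any histograms. The intermediate histograms of the optimal plan $\pi^*$ satisfy*
$$D_r(\zeta_I)\le D_p(\mu)+D_q(\nu)\tag{3}$$
*for every $I\subseteq[d]$ and all $p,q,r\in[1,\infty]$ such that $r'\ge p'+q'$.*

*Proof.* We first take $d=2$ and $I=\{1\}$. Put $\pi=\pi^*$, $\zeta=\zeta_{\{1\}}$ and $\zeta'=\zeta_{\{2\}}$. Marginal and conditional probabilities of $\pi$ are identified by their arguments, and all expectations are under $\pi$. On the support of $\pi$, define
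$$R(x,y)=\frac{\zeta(z)\,\zeta'(z')}{\mu(x)\,\nu(y)}.$$
Applying (2) to $\{1\}$ and to $\{2\}$, we get
$$\pi(x,y)=\frac{\pi(x,y_1)\,\pi(x_2,y)}{\zeta(z)}=\frac{\pi(x,y_2)\,\pi(x_1,y)}{\zeta'(z')}.$$
We multiply these two expressions, and then multiply by $R/\zeta(z)^2$. The result is
$$\pi(x_1,y_2\mid z)^2\,R(x,y)=\big[\pi(x_1\mid z)\,\pi(y_2\mid x)\big]\cdot\big[\pi(y_2\mid z)\,\pi(x_1\mid y)\big].$$
Fix $z$, so that only $x_1$ and $y_2$ vary. The first bracket has total sum at most one, as is seen by summing over $y_2$ and then over $x_1$. So does the second, by summing in the opposite order. The Cauchy-Schwarz inequality now gives
$$\mathbb E\big[\sqrt R\ \big|\ Z_I\big]\le1.\tag{4}$$

Let $W=\bar\mu(x)\bar\nu(y)/\bar\zeta'(z')$, so that $\bar\zeta(z)=RW$. For $\tau>0$, the function $t\mapsto t^{-2\tau}$ is convex and decreasing. Thus (4) and Jensen's inequality give $\mathbb E[R^{-\tau}\mid Z_I]\ge1$, and therefore
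$$\mathbb E\,W^\tau=\mathbb E\big[\bar\zeta(Z_I)^\tau R^{-\tau}\big]\ge\mathbb E\,\bar\zeta(Z_I)^\tau.\tag{5}$$

Suppose $p,q>1$. By monotonicity in $r$ we may assume $r'=p'+q'$, that is,
$$\frac1{r-1}=\frac1{p-1}+\frac1{q-1}+1.$$
By (5) with $\tau=r-1$ and Hölder's inequality,
$$e^{D_r(\zeta)}\le\|W\|_{L^{r-1}(\pi)}\le\|\bar\mu\|_{L^{p-1}(\pi)}\,\|\bar\nu\|_{L^{q-1}(\pi)}\,\mathbb E\big[1/\bar\zeta'\big].\tag{6}$$
The first two factors on the right are $e^{D_p(\mu)}$ and $e^{D_q(\nu)}$. The third is $|\operatorname{supp}\zeta'|/n\le1$. This proves (3) for $p,q>1$. Letting $p,q\downarrow1$ gives $D_1(\zeta)\le D_1(\mu)+D_1(\nu)$. This covers the remaining cases, since $p=1$ or $q=1$ forces $r=1$.

For general $d$ and $\emptyset\ne I\ne[d]$, read $x_1,y_1$ as the blocks $x_I,y_I$, and $x_2,y_2$ as the complementary blocks. The proof is unchanged. If $I$ is $\emptyset$ or $[d]$, then (3) follows from $r\le\min(p,q)$. ∎

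The choice $p=q=\infty$ and $r=2$ gives the following bound.

**Corollary 1.** *For every separable cost, the $(d+1)$-partite graph has an optimal flow such that, in every layer $k$,*
$$\sum_{z\in G}\zeta_{[k]}(z)^2\le n\,\|\mu\|_\infty\|\nu\|_\infty .$$

For example, suppose that no bin of $\mu$ or $\nu$ holds more than $A$ times the average mass. Then, in each layer, at most a fraction $A^2/t$ of the mass crosses nodes loaded more than $t$ times the average. This bound is independent of $N$, $d$ and $c$.

The argument also applies in other settings.

**Regularized plans.** Sinkhorn's algorithm [2] converges to the unique plan minimizing $\mathbb E\,c-H(\pi)/\lambda$. Gluing cannot increase this objective, so this plan also satisfies (2). Theorem 1 therefore holds for it, for every $\lambda>0$.

**Continuous measures.** For a smooth quadratic optimal map with positive definite Jacobian matrix $M$, the analogue of $R$ is $\det M/(\det M_{II}\det M_{JJ})$. This ratio is at most one by Fischer's determinant inequality. Estimate (4) is a substitute that needs no map, smoothness or convexity. In the Additional Material we use it to prove (3), and the absolute continuity of pivot measures, for all continuous separable costs on the cube.

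## 4 Congestion with a Free Order of the Axes

The cost of moving a particle does not depend on the order in which its coordinates are updated. We now let each particle choose this order. Consider the $(d+1)$-partite graph $\mathcal B$ with layers
$$V_k=\{(I,z): I\subseteq[d],\ |I|=k,\ z\in G\},\qquad |V_k|=\binom dk n .$$
For each $i\notin I$, and each $\tilde z$ that agrees with $z$ outside coordinate $i$, there is an arc from $(I,z)$ to $(I\cup\{i\},\tilde z)$. It costs $c_i(z_i,\tilde z_i)$, and we call $i$ its *axis*. For $d=2$, this is the tripartite graph with a second auxiliary grid for the opposite corners.

We place $\mu$ on $V_0$ and $\nu$ on $V_d$. All $d!$ paths from $(\emptyset,x)$ to $([d],y)$ cost $c(x,y)$, so the minimum cost of a flow is again $\mathcal W_c(\mu,\nu)$. Given a flow, let $\xi_k(v)$ be the mass crossing $v\in V_k$. Then $\xi_k$ is a probability vector on $V_k$, with $\xi_0=\mu$ and $\xi_d=\nu$. The histogram of the positions after $k$ steps is
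$$\hat\xi_k(z)=\sum_{|I|=k}\xi_k(I,z).$$

**Theorem 2.** *Let $c$ be any separable cost and let $\mu,\nu$ be any histograms. Among the optimal flows on $\mathcal B$, take one that maximizes $\sum_kH(\xi_k)$. Then, simultaneously for all $p\in[1,\infty]$,*
$$D_p(\xi_k)\le\tfrac12\big(D_p(\xi_{k-1})+D_p(\xi_{k+1})\big),\qquad k=1,\dots,d-1.\tag{7}$$

The proof uses a local statement. Fix $k\in\{1,\dots,d-1\}$, and consider probability laws on the paths $(u,v,w)$ of $\mathcal B$ with $u\in V_{k-1}$, $v\in V_k$ and $w\in V_{k+1}$. We call $Q$ a *rerouting* of $P$ if it has the same $u$-marginal, the same $w$-marginal, and no larger expected cost.

**Lemma 1 (Rerouting Lemma).** *Every such law, with end marginals $\alpha$ and $\beta$, has a rerouting whose middle marginal $\theta$ satisfies $D_1(\theta)\le\frac12\big(D_1(\alpha)+D_1(\beta)\big)$.*

*Proof.* The reroutings form a nonempty compact convex set. Let $Q$ be its unique element of largest entropy, let $(u,v,w)$ be a random path with law $Q$, and put $h=H(Q)$.

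Making $u$ and $w$ conditionally independent given $v$ preserves the laws of both arcs and does not decrease the entropy. By uniqueness, they are already conditionally independent, and so
$$h=H(u,v)+H(v,w)-H(v).\tag{8}$$

The two arcs of a path have different axes. Performing the same two updates in the opposite order gives a twin path $(u,v',w)$ of equal cost. Exchanging twins maps reroutings to reroutings and preserves entropy, so it leaves $Q$ invariant. In particular, $v$ and $v'$ have the same conditional law given $u$, and also given $w$.

Condition on a value of $u$. The axes of the arcs $(u,v)$ and $(u,v')$ have a common law $(t_i)$ on a set of $\ell=d-k+1$ axes, and they differ with probability one. If $v$ and $v'$ were drawn independently, the axes would differ with probability $1-\sum_it_i^2\le1-1/\ell$. The conditional mutual information of $v$ and $v'$ is the Kullback-Leibler divergence between these two ways of drawing the pair. Hence it is at least $-\log(1-1/\ell)$.

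The triples $(u,v,v')$ and $(u,v,w)$ determine each other. It follows that
$$h=H(u)+H(v,v'\mid u)\le2H(u,v)-H(u)-\log\frac{d-k+1}{d-k}.\tag{9}$$
Likewise, $(v,v',w)$ and $(u,v,w)$ determine each other, and the arcs entering $w$ have $k+1$ possible axes. The same argument gives
$$h\le2H(v,w)-H(w)-\log\frac{k+1}{k}.\tag{10}$$
Adding (9) and (10) and using (8), we find
$$2H(v)-H(u)-H(w)\ge\log\frac{(d-k+1)(k+1)}{(d-k)\,k}=\log\frac{|V_k|^2}{|V_{k-1}|\,|V_{k+1}|},$$
which is the claim. ∎

*Proof of Theorem 2.* By continuity, we may assume $1<p<\infty$. Let $F$ be the chosen flow, fix $k$, and write $\xi=\xi_k$ and $\eta=\xi^p/\sum_v\xi(v)^p$. On the paths with $\xi(v)>0$, define the laws
$$P(u,v,w)=\frac{F(u,v)F(v,w)}{\xi(v)},\qquad\tilde P(u,v,w)=P(u,v,w)\,\frac{\eta(v)}{\xi(v)}.$$
The marginals of $P$ are $\xi_{k-1},\xi,\xi_{k+1}$. The middle marginal of $\tilde P$ is $\eta$, and we call its end marginals $\alpha$ and $\beta$. We have $\mathrm{KL}(\tilde P\|P)=\mathrm{KL}(\eta\|\xi)$, and taking marginals does not increase the divergence. Thus
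$$\mathrm{KL}(\alpha\|\xi_{k-1})\le\mathrm{KL}(\eta\|\xi),\qquad\mathrm{KL}(\beta\|\xi_{k+1})\le\mathrm{KL}(\eta\|\xi).\tag{11}$$

Let $Q$ be the rerouting of $\tilde P$ given by Lemma 1, with middle marginal $\theta$. For small $\varepsilon>0$, the vector $P+\varepsilon(Q-\tilde P)$ is nonnegative, and it is a rerouting of $P$. Replace $F$, on the arcs between $V_{k-1}$ and $V_{k+1}$, by the arc marginals of this law. The new flow is feasible and no more expensive, hence optimal. Its layer $k$ carries $\xi+\varepsilon(\theta-\eta)$, and its other layers are unchanged.

By the choice of $F$, the right derivative of $H(\xi+\varepsilon(\theta-\eta))$ at $\varepsilon=0$ is nonpositive. This derivative would be $+\infty$ if $\theta$ charged a node where $\xi$ vanishes. So $\theta$ is supported in the support of $\xi$, and
$$\sum_v\theta(v)\log\xi(v)\ge\sum_v\eta(v)\log\xi(v).$$
On that support, $\log\eta$ equals $p\log\xi$ plus a constant. Together with $\mathrm{KL}(\theta\|\eta)\ge0$, this gives
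$$H(\theta)\le-\sum_v\theta(v)\log\eta(v)\le H(\eta).$$
Therefore $D_1(\eta)\le D_1(\theta)\le\frac12(D_1(\alpha)+D_1(\beta))$. Using (1), then (11), and then (1) again, we conclude that
$$\begin{aligned}D_p(\xi)&=D_1(\eta)-p'\,\mathrm{KL}(\eta\|\xi)\\&\le\tfrac12\big[D_1(\alpha)-p'\,\mathrm{KL}(\alpha\|\xi_{k-1})\big]+\tfrac12\big[D_1(\beta)-p'\,\mathrm{KL}(\beta\|\xi_{k+1})\big]\\&\le\tfrac12\big(D_p(\xi_{k-1})+D_p(\xi_{k+1})\big).\qquad∎\end{aligned}$$

The first consequence is a maximum principle with no discretization error.

**Corollary 2.** *The flow of Theorem 2 satisfies, for all $k$ and all $p\in[1,\infty]$,*
$$D_p(\hat\xi_k)\le D_p(\xi_k)\le\Big(1-\frac kd\Big)D_p(\mu)+\frac kd\,D_p(\nu).\tag{12}$$
*In particular,*
$$\|\hat\xi_k\|_\infty\le\binom dk\|\xi_k\|_\infty\le\|\mu\|_\infty^{1-k/d}\,\|\nu\|_\infty^{k/d}.\tag{13}$$

*Proof.* The density of $\hat\xi_k$ at $z$ is the average over $I$ of the density of $\xi_k$ at $(I,z)$. So the first inequality in (12) is Jensen's inequality. The second holds because a convex sequence lies below its chord. Formula (13) is the case $p=\infty$. ∎

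Thus an optimal transport can always be scheduled so that, after every step, no bin holds more than the fullest bin of $\mu$ or $\nu$. Such a schedule can be found without maximizing an entropy. It suffices to impose the bounds (13) on $\xi_k$ as node capacities and to solve one minimum cost flow problem on $\mathcal B$. For images, $\mathcal B$ has $4N^3$ arcs.

The second consequence concerns indivisible particles.

**Corollary 3.** *Let $S,T\subseteq G$ have $m$ elements each, and let $c$ be any separable cost. There are $d$ minimum cost bijections from $S$ to $T$, not necessarily distinct, whose $dm$ pairs can be joined by paths of $\mathcal B$ no two of which share an interior node.*

*Proof.* Apply (13) to the uniform distributions on $S$ and $T$, and multiply the flow by $dm$. We obtain an optimal flow in which each source sends $d$ units and each sink receives $d$ units. Each node of $V_k$, for $0<k<d$, carries at most $d/\binom dk\le1$.

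Minimum cost flow problems with integer supplies and capacities have integer optimal solutions [13]. Hence there is an integer flow of the same cost that respects unit capacities at the interior nodes. It decomposes into $dm$ paths with disjoint interiors. Their endpoints form a $d$-regular bipartite multigraph, which splits into $d$ perfect matchings by König's theorem. The total cost of these matchings is $d$ times the minimum, so each of them is optimal. ∎

The number $d$ is best possible, since for $m=1$ only $d$ nodes of $V_1$ lie on paths from $S$ to $T$. With a fixed order, even one family of disjoint paths may fail to exist. For $d=2$, if $S=\{x:x_2=1\}$ and $T=\{y:y_1=1\}$, all $N$ paths must cross the node $(1,1)$.

## 5 Worst-case Results

In this section, we show that the previous bounds are sharp. We also bound the congestion of an arbitrary optimal flow for $W_2$, such as the one returned by the Network Simplex. We use the fact that, for $c(x,y)=|x-y|^2$, any two pairs in the support of an optimal plan satisfy
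$$(x-\tilde x)\cdot(y-\tilde y)\ge0.\tag{14}$$
Otherwise, exchanging their destinations would lower the cost.

**Equality cases.** Let $J$ be the complement of $I$. Let $\mu$ be uniform on $\{x:x_J\in A\}$ and $\nu$ uniform on $\{y:y_I\in B\}$. For every plan, $\zeta_I$ is supported on at most $|A||B|$ bins. Hence
$$D_r(\zeta_I)\ge\log\frac{n}{|A||B|}=D_p(\mu)+D_q(\nu),$$
and (3) is an equality. Similarly, let $\mu$ be a point mass and $\nu$ uniform. Then $\xi_k$ is supported on at most $\binom dkN^k$ nodes, so the second inequality in (12) is an equality.

**Range of the exponents.** Outside the range of Theorem 1, no bound independent of $N$ is possible.

**Proposition 1.** *Let $c(x,y)=|x-y|^2$, fix $d\ge2$, and let $r'<p'+q'$. There is a sequence of instances along which $D_p(\mu)+D_q(\nu)$ is bounded, while $D_r(\zeta_I)\to\infty$ for every choice of optimal plans and every $I\ne\emptyset,[d]$.*

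*Proof.* We may assume $p,q>1$, since an exponent equal to 1 can be increased slightly while keeping $r'<p'+q'$. Let $0<\delta<1/d$, take an integer $L\ge\delta^{-p'-q'}$, and put $N=(d+1)L$. Consider the diagonal blocks
$$B_i=\{iL+1,\dots,(i+1)L\}^d,\qquad i=0,\dots,d.$$
Both histograms spread a mass $1-d\delta$ uniformly on $B_0$. For $i\in[d]$, each of them spreads a mass $\delta$ uniformly on a slab of $B_i$:

- for $\nu$, coordinate $i$ is restricted to $\lceil\delta^{q'}L\rceil$ values;
- for $\mu$, coordinate $i+1$ (modulo $d$) is restricted to $\lceil\delta^{p'}L\rceil$ values.

With $C=(d+1)^d$, we have $\bar\mu\le C$ on $B_0$ and $\bar\mu\le C\delta^{1-p'}$ elsewhere. For $p=\infty$ this bounds $D_p(\mu)$. For $p<\infty$, the identity $(1-p')(p-1)=-1$ gives $\sum\mu\bar\mu^{p-1}\le(d+1)C^{p-1}$. The same estimates apply to $\nu$.

An optimal plan moves no mass between blocks. Indeed, $\mu$ and $\nu$ give equal mass to each union $B_0\cup\dots\cup B_j$. If one pair left this union, another would enter it, and conversely. The two pairs would violate (14).

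Given $I\ne\emptyset,[d]$, choose $i\in I$ with $i+1\notin I$ (modulo $d$). For a particle in $B_i$, the point $Z_I$ inherits both restrictions. So $\zeta_I$ gives mass $\delta$ to a set $E$ with
$$|E|/n\le4\delta^{p'+q'}/C\le\delta^{p'+q'}.$$
Hölder's inequality gives $\zeta_I(E)^{r'}\le e^{D_r(\zeta_I)}|E|/n$. Hence
$$D_r(\zeta_I)\ge(p'+q'-r')\log(1/\delta),$$
which diverges as $\delta\to0$. ∎

Taking $p=q=r>1$ shows that no fixed order of the axes can satisfy (12), even up to an additive constant.

**Arbitrary optimal flows.** For general costs, Theorem 1 requires a selection among the optimal plans. For instance, the transposition mentioned in Section 1 is optimal for $c=0$. For the quadratic cost, every optimal plan obeys the bound up to a constant, which we can determine exactly.

**Proposition 2.** *Let $c(x,y)=|x-y|^2$, let $r'\ge p'+q'$, and put $s=\min(|I|,d-|I|)$. Every optimal plan satisfies*
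$$D_r(\zeta_I)\le D_p(\mu)+D_q(\nu)+s\log2 .$$
*No smaller additive constant is valid for all $N$.*

*Proof.* Gluing preserves optimality and $\zeta_I$, so we may assume $\pi=\pi^I$. Let $J$ be the complement of $I$, and put $K=\bar\zeta_I(Z_I)/(\bar\mu(X)\bar\nu(Y))$. Then
$$n\,\mathbb EK=\sum_{(x,y)\in\operatorname{supp}\pi}\pi(y_I\mid x)\,\pi(x_J\mid y).$$
Bound the first factor by one and sum over $x_J$. The result is at most the number of values taken by $(x_I,y)$ on the support.

If two pairs in the support have the same $y_J$, then (14) reads $(x_I-\tilde x_I)\cdot(y_I-\tilde y_I)\ge0$. If they also have the same sum $x_I+y_I$, this product is $-|x_I-\tilde x_I|^2$, so $x_I=\tilde x_I$ and $y_I=\tilde y_I$. This is Minty's argument [14]. Hence
$$n\,\mathbb EK\le N^{|J|}(2N-1)^{|I|}\le2^{|I|}n.$$
Exchanging the roles of $(x,I)$ and $(y,J)$ gives $\mathbb EK\le2^{|J|}$ as well. The bound follows by applying Hölder's inequality to $\bar\zeta_I=\bar\mu\,\bar\nu\,K$ as in (6), and by passing to the limit if $p$ or $q$ equals 1.

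For sharpness, let $N\ge4$ be even and choose $s$ disjoint pairs of axes $(i,j)\in I\times J$. Let $Z$ be uniform among the points of $\{2,\dots,N-1\}^d$ such that $Z_i+Z_j$ is even for all chosen pairs. Let $e$ be uniform on $\{0,1\}^d$ and independent of $Z$, and set
$$X_I=Z_I-e_I,\qquad X_J=Z_J,\qquad Y=X+e,$$
where the subscripts denote blocks of coordinates. This plan is optimal. Indeed, $t^2\ge t$ for all integers $t$, with equality on $\{0,1\}$, and $\mathbb E\sum_i(Y_i-X_i)$ depends only on the marginals.

The histogram $\zeta_I$ is the law of $Z$, which is uniform on $2^{-s}(N-2)^d$ bins. So $D_r(\zeta_I)\ge s\log2$. For each $x$, the parity conditions exclude all but a fraction $2^{-s}$ of the values of $e$. Hence $\mu(x)\le(N-2)^{-d}$, and likewise $\nu(y)\le(N-2)^{-d}$. Thus $D_p(\mu)+D_q(\nu)\to0$ as $N\to\infty$. ∎

Table 1 collects the results for bounded densities.

**Table 1:** Bounds on the density of the histogram after $k$ steps, for $0<k<d$, when $\bar\mu\le A$ and $\bar\nu\le B$.

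| Order of the axes | Cost | Optimal flow | Bound |
|---|---|---|---|
| Fixed | Any separable | Induced by $\pi^*$ | Squared $L^2$ norm at most $AB$ |
| Fixed | Quadratic | Every | Squared $L^2$ norm at most $2^{\min(k,d-k)}AB$ |
| Fixed | Quadratic | Best possible | No $L^r$ bound in terms of $A,B,d$ for $r>2$ |
| Free | Any separable | As in Theorem 2 | $L^\infty$ norm at most $A^{1-k/d}B^{k/d}$ |

## 6 Conclusions

We have determined how much congestion is forced when an optimal transport is performed one axis at a time. With a fixed order, densities in $L^p$ and $L^q$ produce intermediate densities in $L^r$ exactly for $r'\ge p'+q'$. With a free order, a single optimal flow makes all Rényi entropies of order at least one concave. Both theorems use no property of the cost other than separability.

The maximum principle (13) for the positions $\hat\xi_k$ allows the mass to be split. In Corollary 3 the particles are indivisible, but two of them may occupy the same bin after updating different sets of axes. We do not know whether, for a single minimum cost bijection, these meetings can also be avoided.

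## Additional Material

For a probability measure with density $f$ on $[0,1]^d$, set $D_p=\frac1{p-1}\log\int f^p$, with $D_1=\int f\log f$ and $D_\infty=\log\|f\|_{L^\infty}$. These values may be infinite. The measures $\zeta_I$ are defined as in Section 2.

**Theorem 3.** *Let $c$ be a continuous separable cost on $[0,1]^d\times[0,1]^d$, and let $\mu,\nu$ be absolutely continuous probability measures on $[0,1]^d$. There is an optimal plan for which all the measures $\zeta_I$ are absolutely continuous and satisfy (3) whenever $r'\ge p'+q'$.*

*Proof.* Let $f$ and $g$ be the densities of $\mu$ and $\nu$. Divide the cube into $N^d$ equal cells, and let $f_N,g_N$ be the cell averages of $f,g$. They converge to $f,g$ in $L^1$, so they are uniformly integrable. By Jensen's inequality, averaging does not increase any $D_p$.

Take the plan $\pi^*$ for the histograms of the cell masses, with the cost evaluated at the cell centers. Spread each of its entries uniformly on the corresponding product of cells, and call the result $\pi_N$. Along a subsequence, $\pi_N$ converges weakly to a plan $\pi$ between $\mu$ and $\nu$. Every plan between $\mu$ and $\nu$ induces a discrete plan, and both discretization and spreading change the cost by $o(1)$, by uniform continuity. Hence $\pi$ is optimal.

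Fix $I\ne\emptyset,[d]$, the other two cases being immediate, and let $J$ be its complement. Let $h_N$ be the density of $Z_I$ under $\pi_N$. On each cell, $h_N$ equals the discrete density $\bar\zeta_I$. On the support of the discrete plan, we have
$$\bar\zeta_I=R\cdot\bar\mu\cdot\bar\nu\cdot(1/\bar\zeta_J),\qquad\mathbb E\sqrt R\le1,\qquad\mathbb E[1/\bar\zeta_J]\le1,$$
where the middle estimate is (4). If $\bar\zeta_I>t^5$, then one of $\sqrt R$, $\bar\mu$, $\bar\nu$ and $1/\bar\zeta_J$ exceeds $t$. Markov's inequality therefore gives
$$\int_{\{h_N>t^5\}}h_N\le\frac2t+\int_{\{f_N>t\}}f_N+\int_{\{g_N>t\}}g_N .$$
So the functions $h_N$ are uniformly integrable. By the Dunford-Pettis theorem, a further subsequence converges weakly in $L^1$, and its limit is a density for the law of $Z_I$ under $\pi$.

The functionals $\int h\log h$ and $\|h\|_{L^r}$ are lower semicontinuous under this convergence. Applying Theorem 1 to each discrete plan and passing to the limit proves (3). ∎

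When $c(x,y)$ is a strictly convex function of $x-y$ and $\mu$ is absolutely continuous, the optimal plan on the cube is unique [15, Theorem 1.17]. For the costs $\sum_i|x_i-y_i|^a$ with $a>1$, and in particular for $W_2$, Theorem 3 therefore applies to the pivot measures of that unique plan.
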